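\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E\,}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\title[Small deviation rates and majorizing measures]
{Small deviation rates of Gaussian processes with a prescribed fractional metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which small deviation rates a Gaussian process can have when its
canonical metric is prescribed up to constants. The metric is assumed to be
fractional, that is, a power $\theta<1$ of the distance on a compact subset of a
Hilbert space. Let $N$ denote its entropy numbers, and $M(\e)$ the least total
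mass of a measure whose majorizing integral is at most $\e$. We prove that a
rate $\psi$ with $c_1\psi(\e)\le\psi(\e/2)\le c_2\psi(\e)$, $c_1>1$, occurs if
and only if
$$\log N\big(\e/\sqrt{\psi(\e)}\big)\preceq\psi(\e)\preceq M(\e).$$
It then occurs with all distances changed by a factor arbitrarily close to one.
The upper restriction comes from a relative form of Weber's majorizing measure
bound, valid for every bounded Gaussian process. For a fractional metric
carrying a sample continuous process, a single process attains this bound, up to
constants, at all small radii. On doubling fractional spaces we also classify
the slowly varying rates.
\end{abstract}

\maketitle

\noindent{\small\textbf{AMS Mathematical Subject Classification}: Primary 60G15;
Secondary 60G17, 46B85.\\
\textbf{Keywords and phrases}: small deviations, Gaussian processes, entropy
numbers, majorizing measures, dimension reduction.}

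\section{Introduction--Preliminaries}

Let $X=\{X(t),t\in T\}$ be a Gaussian process, with canonical metric
$d(s,t)=\|X(s)-X(t)\|_2$. Let $N(\e)$ be the least number of closed $d$-balls of
radius $\e$ covering $T$. Put
$$\|X\|=\sup_{t\in T}|X(t)|,\qquad \varphi_X(\e)=-\log\P\{\|X\|\le\e\}.$$
We call a positive nonincreasing function $\psi$ \emph{regular} if
$c_1\psi(\e)\le\psi(\e/2)\le c_2\psi(\e)$ for small $\e$, where
$1<c_1\le c_2<\infty$. Talagrand \cite{T2} proved that $\varphi_X=O(\psi)$ when
$N\le\psi$ and $\psi$ is regular. Aurzada and Lifshits \cite{AL} treated slowly
and exponentially growing entropy.

Weber \cite{W} obtained two further results. He built two periodic processes
whose entropy numbers are both of order $\e^{-1/\alpha}$, while $\varphi$ has
order $\log\frac1\e$ for one and $\log^2\frac1\e$ for the other. He also proved
a general lower bound. Let $\Pi_m$ be nested partitions of $T$ into $N_m$ sets
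of diameter at most $2^{-m}D$, where $D$ is the diameter of $T$, and let
$\pi_m(t)$ be the cell of $t$. Let $\mu$ be a probability measure,
$\sigma=\sup_t\|X(t)\|_2$, and $v(m)\ge1$ with $\sum1/v(m)<\infty$. His bound is
\begin{equation}\label{weber}
\P\{\|X\|\le2\e\sigma\}\ge Ce^{-N_n\log\frac1\e}\quad\text{if}\quad
\sup_t\sum_{m>n}2^{-m}D\Big(\log\frac{v(m)}{\mu(\pi_m(t))}\Big)^{1/2}\le\e\sigma .
\end{equation}

For an individual process, $\varphi_X$ is governed by the convex hull of the
variables $\pm X(t)$. This goes back to Kuelbs and Li \cite{KL} and Li and Linde
\cite{LL}. Mourtada \cite{Mo} recently gave a two-sided chaining description in
terms of this hull, without any regularity assumption, and showed that
convexity cannot be dispensed with. But processes with equivalent metrics may
have very different hulls. There remains the question raised by Weber's two
results: \emph{exactly which functions $\varphi$ are compatible with a given
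metric?}

Our answer uses majorizing measures of arbitrary total mass. For a finite Borel
measure $\mu$ on $T$, put
\begin{align*}
I(\mu,t)&=\int_0^\infty\Big(\log_+\frac1{\mu(B(t,r))}\Big)^{1/2}dr,\\
M(\e)&=\inf\Big\{\mu(T):\sup_{t\in T}I(\mu,t)\le\e\Big\}.
\end{align*}
We say that $(T,d)$ is \emph{fractional} if $T$ is a compact subset of a Hilbert
space with distance $\delta$, and $d=\delta^\theta$ for some $0<\theta<1$. Then
$d$ is the canonical metric of a fractional Brownian field. Up to equivalence of
metrics, this class contains the metrics $|s-t|^\alpha$, $\alpha<1$, the
logarithmic moduli, and all compact ultrametric spaces.

In Section \ref{rel} we show that, for every bounded Gaussian process, $M$
controls the \emph{ratio} of two small ball probabilities. This contains
\eqref{weber} up to absolute constants. In Section \ref{ext} we show that, on a
fractional space carrying a sample continuous process, one process attains this
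bound at all small radii. The main result is Theorem \ref{main}. On a fractional
space, a regular rate $\psi$ occurs if and only if
$\log N(\e/\sqrt{\psi(\e)})=O(\psi(\e))$ and $\psi=O(M)$. In Section \ref{dbl} we
treat slowly varying rates on doubling spaces. For $|s-t|^\alpha$, this extends
Weber's two rates to the list of all rates with $\psi(\e/2)=O(\psi(\e))$. The
restriction $\theta<1$ cannot be removed (Remark \ref{seg}).

\smallskip\noindent\textbf{Notation and convention.} Gaussian processes are
centered and separable, and $d_Y$ is the canonical metric of $Y$. The rank of $Y$
is the dimension of the span of the $Y(t)$. The letters $g,g_s$ denote
independent standard Gaussian variables, and $G$ a standard Gaussian vector. We
put $\e_k=2^{-k}$, $w(A)=\E\sup_{t\in A}X(t)$ and
$$\Delta_Y(\e)=\varphi_Y(\e)-\varphi_Y(2\e).$$
We write $f\preceq h$ if $f\le Ch$, and $f\approx h$ if $f\preceq h\preceq f$.
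For functions of $\e$ this is meant as $\e\to0$. Constants may depend on
$(T,d)$, $\psi$ and the distortion $\eta$, but never on the scale or on the
points of $T$.

We use the following known facts; see \cite{LT} where no reference is given.
\begin{itemize}
\item[(a)] If $Y,Z$ are independent, then $\varphi_{Y+Z}\ge\varphi_Y$ (Anderson).
If $Y$ has rank $n$, a change of variables gives
$\varphi_Y(\e)\le\varphi_Y(L\e)+n\log L$ for $L\ge1$.
\item[(b)] Symmetric convex events are positively correlated \cite{R}. For slabs
this is the Khatri--\v Sid\'ak inequality.
\item[(c)] If $d_Y\le Cd$ on $A$, then $\E\sup_AY\le Cw(A)$ (Sudakov--Fernique).
Also $\E\sup_A|Y|\le2\E\sup_AY+\inf_A\|Y(t)\|_2$.
\item[(d)] A $\sigma$-Lipschitz function of $G$ deviates from its mean by more
than $u$, on a given side, with probability at most $e^{-u^2/2\sigma^2}$. Hence
$w(A)\le\max_iw(A_i)+C\operatorname{diam}(A)\sqrt{\log2q}$ if
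$A=A_1\cup\dots\cup A_q$.
\item[(e)] $A$ is covered by $\exp(Cw(A)^2/r^2)$ balls of radius $r$, and
$r^2\log N(r)\to0$ if $X$ is sample continuous on compact $T$ (Sudakov). Also
$w(B(t,r))\le C\int_0^r\sqrt{\log N(u)}\,du$, and $X$ is sample continuous when
this integral converges (Dudley).
\item[(f)] There is a probability measure $\mu$ on $A$ with
$\sup_{t\in A}I(\mu,t)\le Cw(A)$ \cite{T1}.
\item[(g)] A Lipschitz map from a subset of a Hilbert space into $\R^p$ extends
to the whole space with the same constant (Kirszbraun). Any $q$ points of a
Hilbert space can be mapped linearly into $\R^p$, $p\le C_\eta\log2q$, with all
distances multiplied by factors in $[1-\eta,1]$ \cite{JL}.
\end{itemize}

\section{A Relative Lower Bound Using Majorizing Measures}\label{rel}

\begin{theorem}\label{ratio}
Let $X$ be any bounded Gaussian process, and let $\mu$ be a finite measure with
$\sup_tI(\mu,t)\le\e$. Then for every $L\ge1$,
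$$\P\{\|X\|\le90\e\}\ge e^{-\mu(T)(1+e\log L)}\,\P\{\|X\|\le L\e\}.$$
In particular, $\Delta_X(90\e)\le16M(\e)$ if $M$ is everywhere finite.
\end{theorem}

The assumption gives $\mu(B(t,r))\ge e^{-\e^2/r^2}$ for all $t$ and $r$. A
maximal set of points at mutual distances larger than $2r$ therefore shows that
\begin{equation}\label{NM}
N(2r)\le\mu(T)\,e^{\e^2/r^2}.
\end{equation}
The next lemma combines chaining with the Khatri--\v Sid\'ak inequality, as in
\cite{T2,W}.

\begin{lemma}\label{chain}
Let $\mu$ be as above, $d_Y\le d$ and $\sup_t\|Y(t)\|_2\le\sigma$. Then
$\P\{\|Y\|\le20\sigma+46\e\}\ge e^{-\mu(T)}$.
\end{lemma}

\begin{proof}
It suffices to bound $Y$ on a finite set $F$. Let $r_j=4^{-j}\sigma$, $j\ge0$.
List $F$ by nonincreasing values of $\mu(B(\cdot,r_j))$, and keep a point when
its distance to all points already kept exceeds $2r_j$. This gives a set $F_j$
whose $r_j$-balls are disjoint, and a map $p_j:F\to F_j$ with
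$$d(t,p_jt)\le2r_j,\qquad\mu(B(p_jt,r_j))\ge\mu(B(t,r_j)).$$
For $s\in F_j$, put $\xi_{0,s}=Y(s)$ and $\xi_{j,s}=Y(s)-Y(p_{j-1}s)$, $j\ge1$.
Then $\|\xi_{j,s}\|_2\le8r_j$. Let
$$u_{j,s}^2=2\log_+\frac1{\mu(B(s,r_j))}+2(j+2)\log2 .$$
The event $\{|\xi_{j,s}|>8r_ju_{j,s}\}$ has probability at most
$2^{-j-2}\min(1,\mu(B(s,r_j)))$, and these numbers add up to at most $\mu(T)/2$.
By (b) and the inequality $1-x\ge e^{-2x}$ on $[0,\frac12]$, none of these events
occurs with probability at least $e^{-\mu(T)}$.

Assume that none occurs. Take $J$ so large that $d(t,p_Jt)=0$ on $F$. For
$t\in F$, put $t_{J+1}=t$ and $t_j=p_jt_{j+1}$. Then $d(t,t_{j+1})\le2r_j/3$, so
$\mu(B(t_j,r_j))\ge\mu(B(t,r_j/3))$. Comparing with the integrals over
$[r_j/12,r_j/3]$, we get
$$|Y(t)|\le\sum_{j\le J}8r_ju_{j,t_j}
\le32\sqrt2\,I(\mu,t)+8\sigma\sum_{j\ge0}4^{-j}\sqrt{2(j+2)\log2},$$
which is at most $46\e+20\sigma$.
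\end{proof}

\begin{proof}[Proof of Theorem \ref{ratio}]
By \eqref{NM}, there is a $2\e$-net with at most $e\mu(T)$ points. Let $X'$ be the
conditional expectation of $X$ given its values on this net, and $X''=X-X'$.
These processes are independent. Lemma \ref{chain} with $\sigma=2\e$ gives
$\varphi_{X''}(86\e)\le\mu(T)$. By (a),
$$\varphi_{X'}(\e)\le\varphi_{X'}(L\e)+e\mu(T)\log L
\le\varphi_X(L\e)+e\mu(T)\log L .$$
The first assertion follows. For the second, take $L=180$.
\end{proof}

\begin{remark}
In the setting of \eqref{weber}, add to $\mu$ a unit mass in each cell of
$\Pi_n$. The new measure has mass $N_n+1$, and $I\le\e\sigma$. Theorem
\ref{ratio} with $L=46+20/\e$, together with Lemma \ref{chain}, gives
$\varphi_X(90\e\sigma)\le CN_n\log\frac1\e$ for $\e\le\frac12$. This is
\eqref{weber} up to absolute constants.
\end{remark}

\section{One Process Attaining the Bound at Every Scale}\label{ext}

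From now on $(T,d)$ is fractional, and $X$ is a process with metric $d$. In this
section $X$ is sample continuous.

\begin{theorem}\label{extremal}
Let $(T,d)$ be fractional and $X$ sample continuous. For every $\eta>0$ there is
a Gaussian process $Y$ with $d\le d_Y\le(1+\eta)d$ such that, for all small $\e$,
$$c\,M(C\e)\le\log\frac{\P\{\|Y\|\le2\e\}}{\P\{\|Y\|\le\e\}}\le C\,M(\e/C).$$
\end{theorem}

No regularity of $M$ is assumed. The proof rests on three lemmas. For a finite
set $F\subset T$, view the variables $Y(t)$, $t\in F$, as vectors of some $\R^n$,
and put
$$K_F=\{x\in\R^n:|\langle x,Y(t)\rangle|\le1\text{ for }t\in F\}.$$

\begin{lemma}\label{slope}
If $\varphi_Y$ is finite, then
$\Delta_Y(\e)\ge(\log2)\,\E\dist(G,2\e K_F)^2$ for every finite $F$.
\end{lemma}

\begin{proof}
The right side does not depend on the ambient space, and increases with $F$. By
separability we may thus assume $T=F$. Let $G_r$ be $G$ conditioned to lie in
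$rK_F$. Differentiating after the change of variables $x=ry$ gives
$-r\varphi_Y'(r)=n-\E|G_r|^2$. By Harg\'e's theorem \cite{H}, conditioning $G$
on a symmetric convex set does not increase the mean of a convex function. We
apply it to
$$|x|^2-\dist(x,rK_F)^2=\sup_{y\in rK_F}\big(2\langle x,y\rangle-|y|^2\big).$$
This gives $-r\varphi_Y'(r)\ge\E\dist(G,rK_F)^2$. Integrate against $dr/r$ over
$[\e,2\e]$.
\end{proof}

Define the critical radius
$$\rho_\e(t)=\sup\{r\le\e:\ w(B(t,r))\le\e\}.$$
It is bounded away from zero, by sample continuity. If $\rho_\e(t)<\e$, then
$w(B(t,r))>\e$ for all $r>\rho_\e(t)$. By inclusion of balls,
$\rho_\e^{1/\theta}$ is $1$-Lipschitz for $\delta$.

\begin{lemma}\label{dich}
There is an absolute constant $C_1$ such that, for every $\e>0$, the number
$m=M(C_1\e)$ is finite and one of the following holds.
\begin{itemize}
\item[(I)] For some $r=2^{-j}\e$, $j\ge0$, we have
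$N(r)\ge\frac m{10}e^{\e^2/r^2}$.
\item[(II)] There are at least $m/2$ points $z$, with radii
$\rho_z=\rho_\e(z)<\e$, such that $d(z,z')\ge80(\rho_z+\rho_{z'})$ for $z\ne z'$,
and
$$w(B(z,2\rho_z))>\e,\qquad w(B(z,40\rho_z))\le C_1\e .$$
\end{itemize}
\end{lemma}

\begin{proof}
Write $\rho=\rho_\e$ and $r_j=2^{-j}\e$. Let $S_j$ be a minimal $r_j$-net, and
$W=\max_{j\ge0}N(r_j)e^{-4^j}$. The maximum exists by (e).

Choose centers one after another. Each new center minimizes $\rho$ among the
points $t$ with $d(t,z)\ge80(\rho(t)+\rho(z))$ for all previous centers $z$. By
compactness this stops, with $V$ centers, say. Considering the first center that
excludes a given point $t$, we find $z_t$ with
\begin{equation}\label{vit}
\rho(z_t)\le\rho(t),\qquad d(t,z_t)<80(\rho(t)+\rho(z_t)).
\end{equation}

We first show that $m\le V+W$. For $s\in S_j$ with $w(B(s,r_j))\le\e$, let
$\mu_{j,s}$ be given by (f) for this ball. Put
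$$\mu=\sum_z\mathrm{Dirac}_z+\sum_{j,s}e^{-2\cdot4^j}\mu_{j,s}.$$
Its mass is at most $V+W$. Given $t$, take $j$ with $2r_j<\rho(t)\le4r_j$, and
$s\in S_j$ with $d(s,t)\le r_j$. As $B(s,r_j)\subset B(t,2r_j)$, the measure
$\mu_{j,s}$ is defined. By \eqref{vit}, $\mu(B(t,640r_j))\ge1$. Hence
$$I(\mu,t)\le640r_j\sqrt{2\cdot4^j}+I(\mu_{j,s},t)\le C_1\e .$$

If $W\ge m/10$, then (I) holds. Assume that $W<m/10$. For a center $z$, we have
$\rho\ge\rho(z)/2$ on $B(z,40\rho(z))$. Indeed, a point $t$ of this ball with
$\rho(t)<\rho(z)/2$ would give, by \eqref{vit}, a center $z_t\ne z$ with
$d(z,z_t)<80(\rho(z)+\rho(z_t))$.

Say that $z$ has class $j$ if $2r_j<\rho(z)\le4r_j$. Let $q_z$ be the number of
balls $B(s,r_{j+1})$, $s\in S_{j+1}$, that meet $B(z,40\rho(z))$. Each of them
lies in a ball $B(t,r_j)$ with $r_j<\rho(t)$, so it has $w\le\e$. Distinct
centers of class $j$ use distinct balls, and $N(r_{j+1})\le We^{4^{j+1}}$. Thus
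at most $We^{-4^j}$ centers of class $j$ have $q_z>e^{5\cdot4^j}$. Discard these,
for all $j$. Discard also the centers with $\rho(z)=\e$, of which there are at
most $N(\e)\le eW$. At least $V-4W\ge m/2$ centers remain. For each of them, (d)
gives
$$w(B(z,40\rho(z)))\le\e+Cr_j2^j\le C_1\e .\qedhere$$
\end{proof}

We need two kinds of processes living at a single scale. For $r>0$, put
$$h_{r,s}(t)=r\big(1-2\delta(s,t)/r^{1/\theta}\big)_+ .$$
If the points of $S$ have mutual $d$-distances larger than $r$, the sets
$\{h_{r,s}>0\}$, $s\in S$, are disjoint. So $U_r=\sum_{s\in S}g_sh_{r,s}$
satisfies
\begin{equation}\label{bump}
d_{U_r}\preceq\beta_r:=r\min(1,\delta/r^{1/\theta}),\qquad\text{and}\qquad
\sum_{r\text{ dyadic}}\beta_r^2\preceq d^2 .
\end{equation}
Next, recall Schoenberg's formula
$\delta^{2\theta}=c_\theta\int_0^\infty(1-e^{-u\delta^2})u^{-\theta-1}du$. For
$j\in\mathbb Z$, let $F_j$ have covariance
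$\frac{c_\theta}2\int_{4^j}^{4^{j+1}}e^{-u\delta^2}u^{-\theta-1}du$. Then
\begin{equation}\label{band}
\|F_j(t)\|_2\approx2^{-j\theta},\qquad
d_{F_j}\approx2^{-j\theta}\min(1,2^j\delta),\qquad\sum_jd_{F_j}^2=d^2 .
\end{equation}
These sums over all scales are where $\theta<1$ is used, as in Assouad's
embedding theorem \cite{As}.

We call $Z=Z^1+\dots+Z^n$ an \emph{$(n,\e)$-system} if the $Z^i$ are independent,
and there are disjoint sets $T_i$ and finite sets $A_i\subset T_i$ such that
$$Z^i=0\text{ off }T_i,\qquad\E\|Z^i\|\le C\e,\qquad\E\max_{A_i}Z^i\ge c\e .$$

\begin{lemma}\label{pieces}
There is $\kappa\in(0,1)$ with the following property. For each $k\ge1$ such that
(II) holds at $\e=\e_k$, there is an $(n,\e_k)$-system $Z_k=\sum_zZ_k^z$, with one
term for each point $z$ in (II), and
$$\sum_k\sum_zd_{Z_k^z}^2\preceq d^2 .$$
Its sets $A_z$ have diameter at most $4\e_k$, and distinct points of
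$\bigcup_zA_z$ are at distance at least $\frac12\min_T\rho_{\kappa\e_k}$.
\end{lemma}

\begin{proof}
Fix $k$ and $z$. Write $\e=\e_k$, $\rho'=\rho_{\kappa\e}$ and
$R_z=(2\rho_z)^{1/\theta}$. Let $\chi(x)=\min(1,(2-x)_+)$. With fresh independent
copies of the $F_j$, put
\begin{equation}\label{Z}
Z_k^z(t)=\sum_{j:\,2^{-j}\le4R_z}\chi\Big(\frac{\delta(t,z)}{R_z}\Big)\,
\chi\Big(2^j\big(\rho'(t)/2\big)^{1/\theta}\Big)F_j(t).
\end{equation}
This vanishes off $T_z=B(z,4\rho_z)$. The coefficient of $F_j$ is bounded by $1$
and is $C2^j$-Lipschitz for $\delta$. So the $j$th term has metric at most
$Cd_{F_j}$. Hence $d_{Z_k^z}\preceq d$ and
$\|Z_k^z(t)\|_2\preceq\rho_z<\e$. By (c) and (II), $\E\|Z_k^z\|\preceq\e$.

\emph{The lower bound.} Choose points $a$ of $B(z,2\rho_z)$ one after another.
Each maximizes $\rho'$ among the points at distance at least $\rho'(a')/2$ from
every previous point $a'$. We obtain a finite set $A_z$. The balls
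$B(a,\rho'(a)/2)$ cover $B(z,2\rho_z)$, and
\begin{equation}\label{sep}
d(a,a')\ge\tfrac12\max(\rho'(a),\rho'(a'))\qquad(a\ne a').
\end{equation}
Given $a\ne a'$, take $j$ with $\delta(a,a')\le2^{-j}<2\delta(a,a')$. By
\eqref{sep}, the coefficient of $F_j$ in \eqref{Z} equals $1$ at both points. So
$d\preceq d_{Z_k^z}$ on $A_z$, and by (c) it suffices to show that
$w(A_z)\ge c\e$.

Let $\xi_a$ be the supremum of $X-X(a)$ on $B(a,\rho'(a)/2)$. By (d),
$\P\{\xi_a>\kappa\e+v\}\le e^{-2v^2/\rho'(a)^2}$. Define $u\ge0$ by
$\sum_ae^{-u^2/\rho'(a)^2}=1$. Since $\rho'\le\kappa\e$,
$$\E\max_a\xi_a\le\kappa\e+u+\int_u^\infty e^{-v^2/(\kappa\e)^2}dv
\le2\kappa\e+u .$$
As $\P\{|g|>x\}\ge ce^{-x^2}$, we have $u\le C\E\max_a\rho'(a)|g_a|$. By
\eqref{sep} and (c), this is at most $C(w(A_z)+\kappa\e)$. Therefore
$$\e<w(B(z,2\rho_z))\le w(A_z)+\E\max_a\xi_a\le C(w(A_z)+\kappa\e),$$
with $C\ge1$ absolute. We take $\kappa=1/(2C)$.

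\emph{Summation over $k$.} By \eqref{band}, it suffices to show that, for fixed
$t$ and $j$, the coefficient of $F_j(t)$ is nonzero for boundedly many pairs
$(k,z)$. There is at most one $z$ for each $k$. Let $(k,z)$ and $(k',z')$ be two
such pairs, with $k<k'$. Then $t\in B(z',4\rho_{z'})$ and
$$\big(\rho_{\kappa\e_k}(t)/2\big)^{1/\theta}\le2^{1-j}\le8R_{z'},
\qquad\text{so}\qquad\rho_{\kappa\e_k}(t)\le32\rho_{z'} .$$
If $\rho_{\kappa\e_k}(t)=\kappa\e_k$, this gives $\kappa\e_k\le32\e_{k'}$.
Otherwise,
$$\kappa\e_k<w(B(t,33\rho_{z'}))\le w(B(z',40\rho_{z'}))\le C_1\e_{k'} .$$
In both cases $k'-k$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{extremal}]
For each dyadic $r\le\frac12$, build $U_r$ on a maximal set $S(r)$ with mutual
distances larger than $r$. Then $\#S(r)\ge N(r)$. Put
$$Y=X+\tau\Big(\sum_rU_r+\sum_kZ_k\Big),$$
with independent terms. By \eqref{bump} and Lemma \ref{pieces},
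$d\le d_Y\le(1+\eta)d$ for small $\tau>0$. So $Y$ is bounded, and Theorem
\ref{ratio} gives the upper estimate and the finiteness of $\varphi_Y$.

Let $\e=\e_k$ and $m=M(C_1\e)$. By Lemma \ref{slope}, the lower estimate follows
once we find a finite set $F$ with
\begin{equation}\label{goal}
\E\dist(G,c\e K_F)^2\ge cm .
\end{equation}

Suppose first that $N(\e)\ge m/100$. Take $F=S(\e)$ and $n=\#F$. The covariance
matrix of $Y$ on $F$ dominates $\tau^2\e^2\,\mathrm{Id}$. So, in the
$n$-dimensional span of $Y(F)$, the set $K_F$ lies in the ball of radius
$\sqrt n/(\tau\e)$. This gives \eqref{goal}.

Now let $N(\e)<m/100$. In case (I), divide $S(r)$ among $N(\e)$ balls of radius
$\e$, and form inside each part as many disjoint groups $A_i$ of
$\lfloor e^{\e^2/r^2}\rfloor$ points as possible. We get $n\ge m/10-m/100$ groups.
The corresponding parts $Z^i$ of $U_r$ form an $(n,\e)$-system. In case (II), use
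the system $Z_k$. In both cases $n\ge cm$, and the sets $A_i$ have diameter at
most $4\e$.

Let $F=\bigcup A_i$. Let $t_i$ and $t_i'$ be the points of $A_i$ where $Z^i$ is
largest and smallest. In a space $\R^p$ containing all the variables involved,
consider the random vector
$$\xi=\frac1{2n}\sum_{i\le n}\big(Y(t_i)-Y(t_i')\big).$$
It belongs to the convex hull of $\pm Y(F)$. Since $Y-\tau Z^i$ is independent of
$(t_i,t_i')$, we have $\E\langle G,\xi\rangle\ge c'\e$. The summands are
independent and symmetric, so $\E|\xi|^2\preceq\e^2/n$. Finally,
$$\langle G,\xi\rangle-c\e\le|\xi|\dist(G,c\e K_F).$$
For $c\le c'/2$ small, the Cauchy--Schwarz inequality gives \eqref{goal}.
\end{proof}

\section{The Complete List of Regular Rates}\label{reg}

\begin{theorem}\label{main}
Let $(T,d)$ be fractional and let $\psi$ be regular. The following are
equivalent.
\begin{itemize}
\item[(i)] There is a Gaussian process $Y$ on $T$ with $d_Y\approx d$ and
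$\varphi_Y\approx\psi$.
\item[(ii)] For every $\eta\in(0,1)$, there is such a process with
$(1-\eta)d\le d_Y\le(1+\eta)d$.
\item[(iii)] $\log N\big(\e/\sqrt{\psi(\e)}\big)\preceq\psi(\e)\preceq M(\e)$ as
$\e\to0$.
\end{itemize}
\end{theorem}

The necessity of the left inequality in (iii) is known in substance; see
\cite{KL,LO,Mo}. The main point is that the two inequalities suffice.

Put $\psi_k=\psi(\e_k)$ and $\lambda_k=\e_k/\sqrt{\psi_k}$. We only consider large
$k$. The ratios $\lambda_k/\lambda_{k+1}$ lie in $[2,2\sqrt{c_2}]$, and the left
inequality in (iii) means that
\begin{equation}\label{floor}
\log N(\lambda_k)\preceq\psi_k .
\end{equation}

We call a process $W$ a \emph{$(p,\e)$-block} if it has rank at most $p$, and $T$
is a union of at most $p$ sets $A$ with $\E\sup_A|W|\le\e$.

\begin{lemma}\label{blocks}
Let $Y$ be a sum of independent blocks, each attached to an integer $i\ge1$.
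Suppose that boundedly many are attached to each $i$, and that these are
$(p_i,C\e_i)$-blocks. Then
$$\varphi_Y(C'\e_k)\preceq\sum_{i\le k}p_i(1+k-i)+\sum_{i>k}p_ie^{-2^{i-k}} .$$
\end{lemma}

\begin{proof}
Let $W$ be a $(p,\e)$-block. Its variances are at most $\pi\e^2/2$. By (d),
$\P\{\sup_A|W|>u\e\}\le e^{-u^2/8}$ on each of the sets $A$, for $u\ge3$. By (b),
$\varphi_W(u\e)\le2pe^{-u^2/8}$ for $u\ge3$. Then by (a),
$\varphi_W(u\e)\le p+p\log(3/u)$ for $u\le3$. Ask each block attached to $i$ to
have norm at most $3C2^{-|i-k|/2}\e_k$, and multiply the probabilities.
\end{proof}

The next lemma provides a process with almost the right metric, and with large
small ball probabilities. Reducing the dimension of a Gaussian kernel scale by
scale, and extending by Kirszbraun's theorem, is an idea of Gottlieb and
Krauthgamer \cite{GK}; see also \cite{BRS}.

\begin{lemma}\label{base}
Assume \eqref{floor}, and let $0<\eta<\frac13$. There is a process $Y_0$ with
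$(1-3\eta)d\le d_{Y_0}\le d$ which is a sum as in Lemma \ref{blocks}, with
$p_i\preceq\psi_i$.
\end{lemma}

\begin{proof}
By \eqref{band}, we can fix $\Lambda$ such that, for all $s,t$,
$$\sum_{j:\,2^{-j}>\Lambda\delta(s,t)}d_{F_j}(s,t)^2\le\eta^2d(s,t)^2 .$$
Let $\tau>0$, and let $E_j$ be a minimal net of $\delta$-radius $\tau2^{-j}$. Apply
(g) to the set $F_j(E_j)\cup\{0\}$. We get a $1$-Lipschitz map $f_j$ into
$\R^{D_j}$, with $f_j(0)=0$ and $D_j\preceq\log(2\#E_j)$. By \eqref{band}, the
process $F_j'(t)=\langle G,f_j(F_j(t))\rangle$ satisfies
$$(1-\eta)d_{F_j}-C\tau2^{-j\theta}\le d_{F_j'}\le d_{F_j},\qquad
\E\|F_j'\|\preceq2^{-j\theta}\sqrt{D_j}.$$
Let $Y_0$ be the sum of independent copies of the $F_j'$, over all $j$ with
$2^{-j}\le\Lambda\operatorname{diam}(T,\delta)$. Keeping only the terms with
$2^{-j}\le\Lambda\delta(s,t)$, we get
$$(1-\eta)^2d-C\tau\Lambda^\theta d\le d_{Y_0}\le d .$$
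This gives the first claim for small $\tau$.

If $\lambda_{i+1}<2^{-j\theta}\le\lambda_i$, then $D_j\preceq\psi_i$ by
\eqref{floor}. So $F_j'$ is a $(C\psi_i,C\e_i)$-block, and boundedly many $j$
correspond to each $i$. The finitely many remaining terms only affect the
constants.
\end{proof}

To raise $\varphi$ to the level $\psi$, we shall add one system at each scale. Its
rank must first be reduced, so that it does not cost too much at finer scales.

\begin{lemma}\label{reduce}
Let $Z$ be an $(n,\e)$-system with $\#\bigcup_iA_i\le e^{Cn}$ and $n$ large. There
is an $(n,C\e)$-block $Z'$ with $d_{Z'}\preceq d_Z$ and $\varphi_{Z'}(c\e)\ge cn$.
\end{lemma}

\begin{proof}
Let $A=\bigcup A_i$, and let $Q$ be the set of vectors $\frac1n\sum_iZ(a_i)$ with
$a_i\in A_i$. The summands are orthogonal, so these vectors have norm at most
$R=C\e/\sqrt n$. Moreover, $\E\max_{x\in Q}\langle G,x\rangle\ge c\e$.

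Let $\Gamma$ be a standard Gaussian matrix from the span of $Z(A)$ to $\R^p$, where
$p=\lfloor c'n\rfloor$. Gordon's inequality \cite{Go} states that
$$\E\min_{|u|=1}\max_{x\in Q}\langle u,\Gamma x\rangle
\ge\E\max_{x\in Q}\langle G,x\rangle-R\sqrt p .$$
The min-max is an $R$-Lipschitz function of $\Gamma$. For $c'$ small and $n$ large,
(d) shows that it exceeds $c\e/2$ with probability at least $3/4$. By (d) and a
union bound over pairs, $\Gamma/\sqrt n$ is $C$-Lipschitz on $Z(A)\cup\{0\}$ with
probability at least $3/4$.

Fix $\Gamma$ with both properties. Extend $\Gamma/\sqrt n$ from $Z(A)\cup\{0\}$ to a
$C$-Lipschitz map $f$ into $\R^p$, and put $Z'(t)=\langle G,f(Z(t))\rangle$. Then
$d_{Z'}\preceq d_Z$ and $\|Z'(t)\|_2\preceq\|Z(t)\|_2$. By (c),
$\E\sup_{T_i}|Z'|\preceq\e$, and $Z'$ vanishes off $\bigcup T_i$. So $Z'$ is an
$(n,C\e)$-block. Since $Q$ lies in the convex hull of $Z(A)$,
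$$\|Z'\|\ge\max_{x\in Q}\frac{\langle G,\Gamma x\rangle}{\sqrt n}
\ge\frac{c\e|G|}{2\sqrt n}.$$
It remains to note that $\P\{|G|\le\sqrt p/10\}\le e^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (ii) implies (i).

\emph{(i) implies (iii).} By the zero-one law, $Y$ is bounded. The supremum of
$Y-Y(t)$ on $B(t,\lambda_k)$ is at most $2\e_k$ with probability at least
$e^{-\varphi_Y(\e_k)}$. By (d), its mean is at most
$2\e_k+C\lambda_k\sqrt{\psi_k}\preceq\e_k$. By (e), this ball is covered by
$e^{C\psi_k}$ balls of radius $\lambda_{k+1}$. So
$\log N(\lambda_{k+1})\le\log N(\lambda_k)+C\psi_k$, and summing gives
\eqref{floor}. Next, Theorem \ref{ratio} gives
$$\varphi_Y(C\e)-\varphi_Y(LC\e)\le CM(\e)\log(eL)\qquad(L\ge1).$$
By regularity, we can fix $L$ with $\varphi_Y(LC\e)\le\frac12\varphi_Y(C\e)$ for
small $\e$. Hence $\psi\preceq M$.

\emph{(iii) implies (ii).} By \eqref{floor} and (e), $X$ is sample continuous, and
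$$w(B(t,\lambda_k))\preceq\sum_{i\ge k}\lambda_i\sqrt{\psi_{i+1}}\preceq\e_k .$$
So there is an integer $l$ with $\rho_{\kappa\e_k}\ge\lambda_{k+l}$ for large $k$.
Put $n_k=\lfloor c\psi_k\rfloor$, with $c$ so small that $n_k\le M(C_1\e_k)/10$. We
claim that, for large $k$, there are $(n_k,\e_k)$-systems $Z_k$ with
\begin{equation}\label{claim}
\#\bigcup_iA_i\le e^{Cn_k},\qquad\sum_kd_{Z_k}^2\preceq d^2 .
\end{equation}

If (II) holds at $\e_k$, keep $n_k$ terms of the system of Lemma \ref{pieces}. The
points of $\bigcup A_z$ are at distance at least $\lambda_{k+l}/2$, so there are at
most $N(\lambda_{k+l+3})\le e^{Cn_k}$ of them. These systems satisfy
\eqref{claim}.

Otherwise, (I) gives a dyadic $r=r(k)\le\e_k$ with $N(r)\ge n_ke^{\e_k^2/r^2}$. If
$\lambda_{i+1}<r\le\lambda_i$, then $\e_k^2\le r^2\log N(r)\preceq\e_i^2$ by
\eqref{floor}. Hence $\lambda_k\preceq r$. Put
$$\ell_k=\min\Big(\log\frac{N(r)}{n_k},\,\psi_k\Big)\ge1,\qquad
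b_k=\frac{\e_k}{\sqrt{\ell_k}}\le\max(r,\lambda_k)\preceq r .$$
Choose $n_k$ disjoint groups $A_i$ of $\lfloor e^{\ell_k}\rfloor$ points in $S(r)$,
and let
$$Z_k^i=\frac{b_k}r\sum_{s\in A_i}g_sh_{r,s}.$$
These form an $(n_k,\e_k)$-system with at most $e^{Cn_k}$ points, and
$d_{Z_k}\preceq(b_k/r)\beta_r$. Fix $r$, and let $k_1$ be the first $k$ with
$r(k)=r$. For the later ones, $\ell_k\ge\max(1,\ell_{k_1}-C(k-k_1))$. Therefore
$$\sum_{k:\,r(k)=r}b_k^2\le b_{k_1}^2\sum_{q\ge0}(1+Cq)4^{-q}\preceq r^2 .$$
With \eqref{bump}, this proves \eqref{claim}.

Let $Z_k'$ be given by Lemma \ref{reduce}, and $Y_0$ by Lemma \ref{base} with
$\eta/3$ in place of $\eta$. Put $Y=Y_0+\tau\sum_kZ_k'$, with independent terms.
For small $\tau>0$, we have $(1-\eta)d\le d_Y\le(1+\eta)d$. By (a),
$\varphi_Y(c\tau\e_k)\ge cn_k$. By Lemma \ref{blocks} and regularity,
$\varphi_Y(C'\e_k)\preceq\psi_k$. Hence $\varphi_Y\approx\psi$.
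\end{proof}

\section{Doubling Spaces and Examples}\label{dbl}

The two rates in Weber's examples are not regular. They are covered by the next
theorem. Recall that $(T,d)$ is \emph{doubling} if each ball is covered by a fixed
number $D$ of balls of half the radius. In that case
\begin{equation}\label{MN}
M(\e)\preceq N(\e).
\end{equation}
Indeed, give mass $(2D)^{-j}$ to each point of a minimal $2^{-j}\e$-net, for all
$j\ge0$. The total mass is at most $2N(\e)$, and $I\preceq\e$. So
$M(C\e)\le2N(\e)\preceq N(C\e)$.

\begin{theorem}\label{doubling}
Let $(T,d)$ be fractional and doubling, with at least two points. Let $\psi$ be
positive and nonincreasing, with $\psi(\e/2)\preceq\psi(\e)$. Then each of
conditions (i) and (ii) of Theorem \ref{main} holds if and only if
$$\psi(\e_k)\approx n_1+\dots+n_k$$
for some nondecreasing sequence with $1\le n_k\preceq N(\e_k)$.
\end{theorem}

\begin{proof}
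Assume (i). The function $s\mapsto\varphi_Y(e^{-s})$ is convex, by the
(B)-theorem \cite{CFM} and separability. So $n_k=1+\Delta_Y(\e_k)$ is
nondecreasing. By Theorem \ref{ratio} and \eqref{MN}, $n_k\preceq N(\e_k)$. As $Y$
is not zero, $k\preceq\varphi_Y(\e_k)$. Hence
$n_1+\dots+n_k\approx\varphi_Y(\e_k)$.

Conversely, we may assume that the $n_k$ are integers and $n_k\le N(\e_k)$. Put
$n_0=0$ and $p_k=n_k-n_{k-1}$. Choose the maximal sets $S(\e_k)$ to be nested. Then
choose distinct points $t_1,t_2,\dots$ such that the first $n_k$ lie in
$S(\e_k)$. Let
$$Z=\sum_k\ \sum_{n_{k-1}<q\le n_k}g_q\,h_{\e_k,t_q}.$$
By \eqref{bump}, $d_Z\preceq d$. The $k$th inner sum, when not empty, is a
$(p_k,\e_k)$-block. If $n_{i-1}<q\le n_i$, then $Z(t_q)$ equals $\e_ig_q$ plus a
function of $g_1,\dots,g_{q-1}$. Successive conditioning gives
$$\varphi_Z(\e_{k+1})\ge(\log2)\sum_{i\le k}p_i(1+k-i)=(\log2)\sum_{i\le k}n_i .$$

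By \cite{GK}, every finite subset of $(T,d)$ embeds with distortion $1+\eta$ in a
Euclidean space whose dimension depends only on $\eta$, $\theta$ and $D$. (For the
Brownian metric this goes back to Kahane \cite{Ka}.) By compactness, there is a
process $Y_0$ of finite rank with $(1-\eta)d\le d_{Y_0}\le d$. Put $Y=Y_0+\tau Z$,
with independent terms and $\tau$ small. By (a), $\psi\preceq\varphi_Y$. Since
$p_i\preceq\psi_i\le C^{i-k}\psi_k$ for $i>k$, Lemma \ref{blocks} gives
$\varphi_Y(C'\e_k)\preceq k+\sum_{i\le k}n_i+\psi_k\preceq\psi_k$.
\end{proof}

Applying the theorem to the circle, where $N(\e)\approx\e^{-1/\alpha}$, we obtain
the following.

\begin{corollary}
Let $0<\alpha<1$, $0<\eta<1$, and let $\psi$ be as in Theorem \ref{doubling}. There
is a $1$-periodic Gaussian process $Y$ with
$$1-\eta\le\frac{\|Y(s)-Y(t)\|_2}{|e^{2\pi is}-e^{2\pi it}|^\alpha}\le1+\eta
\quad(s-t\notin\mathbb Z)$$
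and $\varphi_Y\approx\psi$ if and only if $\psi$ has the order of a convex function
of $\log\frac1\e$, and $\log\frac1\e\preceq\psi(\e)\preceq\e^{-1/\alpha}$.
\end{corollary}

\noindent\textbf{Logarithmic moduli.} Let $T=[0,1]$ and
$d(s,t)\approx(\log\frac e{|s-t|})^{-\beta}$, with $\beta>\frac12$. By P\'olya's
criterion, $d^2$ is equivalent to a Hilbertian metric. So $d$ is equivalent to a
fractional metric, and $\log N(r)\approx r^{-1/\beta}$. For such processes,
$\log\varphi(\e)\preceq\e^{-2/(2\beta-1)}$ \cite{AL,W}. Taking
$r=C\e^{2\beta/(2\beta-1)}$ in \eqref{NM}, with $C$ large, gives
$\log M(\e)\ge c\,\e^{-2/(2\beta-1)}$. So Theorem \ref{extremal} provides a process
attaining this bound. By Theorem \ref{main}, the same metric is compatible with
$\varphi(\e)\approx\e^{-a}$ if and only if $a\ge2/(2\beta-1)$.

\smallskip\noindent\textbf{Ultrametric spaces and independent sequences.} Powers of
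an ultrametric are ultrametrics, and ultrametric spaces embed isometrically in
Hilbert space. So Theorem \ref{main} applies to every compact ultrametric space.
It also applies, through the equivalence of (i) and (iii), to independent
sequences with variances tending to zero, completed by the zero variable.

Such sequences show that $M$ cannot be replaced by $N$ in (iii). Let
$a_i=2^{-2^i}$ and $\sigma_i=a_i/\sqrt{\log(1/a_i)}$. For each $i\ge1$, take
$a_i^{-2}$ independent variables with standard deviation $\sigma_i$. By \eqref{NM}
with $r=\sigma_i/4$,
$$M(\e/8)\ge a_i^{-2}e^{-\e^2/4\sigma_i^2}\ge c/\e\qquad(a_{i+1}\le\e\le a_i).$$
As $N$ grows at most polynomially, the rate $1/\e$ occurs. Yet
$N(2\sigma_i)\preceq1/a_i$, so that $\liminf_{\e\to0}\e N(\e)=0$.

\begin{remark}\label{seg}
Theorems \ref{extremal}, \ref{main} and \ref{doubling} fail for $\theta=1$. On
$[0,1]$ with $d=|s-t|$, we have $M(\e)\approx N(\e)\approx1/\e$. But every $Y$ with
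$d_Y\preceq d$ has $\varphi_Y(\e)=o(1/\e)$. Indeed, $Y$ is a Lipschitz curve in a
Hilbert space, so it is the integral of its derivative. Given $\tau>0$, it is
therefore the sum of a process of finite rank and an independent process which is
a curve of length at most $\tau$. The latter has $M(\e)\le C(1+\tau/\e)$, with $C$
absolute. Summing the bound of Theorem \ref{ratio} over dyadic scales gives
$\varphi_Y(\e)\le C\tau/\e+O(\log\frac1\e)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{As} P. Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc.
Math. France 111 (1983).
\bibitem{AL} F. Aurzada, M. Lifshits, \emph{Small deviation probability via
chaining}, Stochastic Process. Appl. 118 (2008).
\bibitem{BRS} Y. Bartal, B. Recht, L. Schulman, \emph{Dimensionality reduction:
beyond the Johnson--Lindenstrauss bound}, Proc. SODA (2011).
\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, B. Maurey, \emph{The (B)
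conjecture for the Gaussian measure of dilates of symmetric convex sets and
related problems}, J. Funct. Anal. 214 (2004).
\bibitem{Go} Y. Gordon, \emph{Some inequalities for Gaussian processes and
applications}, Israel J. Math. 50 (1985).
\bibitem{GK} L.-A. Gottlieb, R. Krauthgamer, \emph{A nonlinear approach to
dimension reduction}, Discrete Comput. Geom. 54 (2015).
\bibitem{H} G. Harg\'e, \emph{A convex/log-concave correlation inequality for
Gaussian measure and an application to abstract Wiener spaces}, Probab. Theory
Related Fields 130 (2004).
\bibitem{JL} W. B. Johnson, J. Lindenstrauss, \emph{Extensions of Lipschitz
mappings into a Hilbert space}, Contemp. Math. 26 (1984).
\bibitem{Ka} J.-P. Kahane, \emph{H\'elices et quasi-h\'elices}, Adv. in Math.
Suppl. Stud. 7B (1981).
\bibitem{KL} J. Kuelbs, W. V. Li, \emph{Metric entropy and the small ball problem
for Gaussian measures}, J. Funct. Anal. 116 (1993).
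\bibitem{LO} R. Lata{\l}a, K. Oleszkiewicz, \emph{Small ball probability estimates
in terms of width}, Studia Math. 169 (2005).
\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces},
Springer, 1991.
\bibitem{LL} W. V. Li, W. Linde, \emph{Approximation, metric entropy and small ball
estimates for Gaussian measures}, Ann. Probab. 27 (1999).
\bibitem{Mo} J. Mourtada, \emph{Quantitative characterization of Gaussian small
ball probabilities}, arXiv:2611.17071 (2026).
\bibitem{R} T. Royen, \emph{A simple proof of the Gaussian correlation conjecture
extended to some multivariate gamma distributions}, Far East J. Theor. Stat. 48
(2014).
\bibitem{T1} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159
(1987).
\bibitem{T2} M. Talagrand, \emph{New Gaussian estimates for enlarged balls}, Geom.
Funct. Anal. 3 (1993).
\bibitem{W} M. Weber, \emph{On small deviations of Gaussian processes using
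majorizing measures}, arXiv:1012.3614 (2010).
\end{thebibliography}

\end{document}
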